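# Spectral Unsupervised Parsing with Unbiased Bracket Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in a generic latent tree model, raw text can stand in for a treebank. Tags and binary parse trees may have any unknown joint distribution in which at most $D$ brackets open, and at most $D$ close, at each word. Words are generated along the tree through $m$ discrete latent states, using shared left and right transition matrices and linearly independent mean emissions. If $m\ge cD^2$, then for almost all transition matrices there is a function of the words at the boundaries of a span, four at most, whose expectation is exactly 1 if the span is a constituent and 0 otherwise. With more states, this extends to finitely many hidden rule types. A spectral algorithm learns the function from a few unambiguous tag sequences of length two and three. One can then maximize bracket $F_1$ over any finite class of parsers, or train a span-factored conditional random field in polynomial time, at the supervised rate $N^{-1/2}$. The bounds depend on a condition number and on the frequency of the short sequences, and no other tag sequence needs to occur twice. Without the bound $D$, the distribution of trees is generically identifiable exactly when $m\ge4$, but estimating one bracket probability can require exponentially many sentences in $\sqrt D$.

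## 1 Introduction

A supervised parser needs no theory of how trees are distributed. One chooses a class of parsers and minimizes a loss on a treebank, and the result competes with the best parser in the class. Guarantees for unsupervised parsing are different, because they rest on a model of the trees. The unmixing method of Hsu et al. (2012) requires a known distribution over tree topologies. Bailly et al. (2013) work with weighted context-free grammars, Clark and Fijalkow (2020) with anchored probabilistic grammars, and Parley et al. (2026) with random grammars of uniform depth.

Parikh et al. (2014) proposed dispensing with the grammar. They model only the flow of lexical information along the tree, and recover the tree from an additive metric on the words. Their guarantee requires that the tree be a function of the part-of-speech tags and that its top bracket be supplied. It also requires word covariances for each tag sequence. Since they count 42,246 distinct tag sequences among 43,498 Penn treebank sentences, they borrow covariances from similar contexts by kernel smoothing. This helps only to the extent that those contexts have similar trees.

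In this paper, we ask whether grammarless parsing can be learned when each tree is seen once and nothing is assumed about which sentences have similar trees. The obstacle is that the additive metric is nonlinear in the distribution of the words, so it cannot be averaged over sentences with different trees. We replace it with a linear statistic. For every span $S$ we construct a bounded function $Y_S$ of at most four words such that

$$\mathbb E[\,Y_S\mid \text{tags, tree}\,]=\mathbb 1[S\text{ is a constituent}].\tag{1}$$

Any supervised loss that is affine in the gold bracket indicators therefore has an unbiased estimate from raw text.

Our results concern a discrete latent tree model with $m$ states, full-rank emissions and $K$ hidden rule types, whose parameters are shared across sentences. Let $D$ bound the number of brackets that open at one word, and the number that close.

- Statistics satisfying Eq. 1 exist for almost all parameters when $K=1$ and $m\ge c_0D^2$, or when $m\ge(8K)^{c_0D}$ (Lemma 2 and Theorem 1). The trees may be ambiguous given the tags, and need not be context-free. No top bracket is supplied.
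- Given $K+1$ short unambiguous tag sequences, the statistics can be learned by linear algebra. The resulting $F_1$ guarantee does not depend on sentence length (Theorem 2).
- For $K=1$ and unrestricted trees, four states are necessary and generically sufficient for identifiability (Theorem 3). On an open set of parameters, estimating a bracket probability can require $e^{\Omega(\sqrt D)}$ sentences (Theorem 4).

Compared with Parikh et al. (2014), we assume much less about the trees and more about the words: our states are discrete and numerous, and our parameters are shared. Some such restriction is needed. With free edge parameters, a mixture on one topology can equal a mixture on another (Štefankovič and Vigoda, 2006).

Statistics whose mean vanishes on one topology are called linear invariants in phylogenetics. They are known for special substitution models and do not exist for the unrestricted general Markov model (Lake, 1987; Casanellas and Steel, 2016). We show that word order and parameter sharing produce them for generic matrices, and that they can be normalized to give exact indicators. Our use of a surplus of dimensions resembles the argument of Allman and Rhodes (2006) for mixtures with few classes. Other results on tree mixtures require few components or common substructure (Mossel and Roch, 2012; Rhodes and Sullivant, 2012), whereas our mixtures have exponentially many unrelated components. Learning from unbiased surrogates is familiar from work on label noise (Natarajan et al., 2013), and Steinhardt and Liang (2016) estimate supervised risks from unlabeled data using conditionally independent views. To our knowledge, Eq. 1 is the first exactly unbiased bracket label for a generic model with an unknown distribution of trees.

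## 2 Learning Setting and Model

### 2.1 Learning Setting

A sentence consists of tags $\boldsymbol x=(x_1,\dots,x_\ell)$ and word vectors $w_1,\dots,w_\ell\in\mathbb R^p$ with $\|w_i\|\le1$. Its hidden parse $t$ is a binary bracketing in which each internal node has a *type* in $[K]$, such as the name of a rule. We call the joint law of $(\boldsymbol x,t)$ the *source*. The learner receives independent sentences without their parses.

A span $[i,j]$ is *proper* if $i<j$ and $[i,j]\ne[1,\ell]$. A tree on $\ell\ge2$ words has $\ell-2$ proper constituents. A *spine* is a downward path that uses only left edges or only right edges.

**Assumption 1 (Bounded spines)** *Almost surely, every spine of $t$ has at most $D$ edges, where $D\ge2$ is known.*

Equivalently, each word begins at most $D$ multiword constituents and ends at most $D$. Sentence length, tree depth and center embedding are unrestricted.

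### 2.2 Intuition

Consider the tree path from $w_{i-1}$ to $w_i$, and the path from $w_j$ to $w_{j+1}$. If $[i,j]$ is a constituent, both use the edge above it. Otherwise they are disjoint. For an additive metric $d$, it follows that

$$d(i-1,j)+d(i,j+1)-d(i,j)-d(i-1,j+1)$$

is nonzero exactly on constituents. This is the formula for the weights of a circular split system (Bandelt and Dress, 1992; Chepoi and Fichet, 1998).

To get a linear version, note that the path between adjacent words has few possible forms. Below its top two edges it consists of two spines. For each form, the conditional means of the bigram, given the state at the top, span at most $m$ of the $m^2$ available dimensions. If $m$ is large, we can project away all of these subspaces at once. The remaining *residual* has mean zero given everything outside that part of the tree. Residuals at two nonadjacent gaps can then be correlated only if the gaps enclose a constituent. The main work is to show that this correlation survives the projection and can be scaled to exactly 1 in every configuration.

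### 2.3 A Conditional Latent Tree Model with Shared Parameters

The parameters are a distribution $\pi$ on $[m]$, column-stochastic $m\times m$ matrices $L_\tau,R_\tau$ for $\tau\in[K]$, and an emission law for each state. Let $e_h$ be the standard basis vectors of $V=\mathbb R^m$. A sentence is generated as follows:

- Draw $(\boldsymbol x,t)$ from the source, and draw the root state from $\pi$.
- At a node of type $\tau$ in state $h$, draw the states of the children independently from $L_\tau e_h$ and $R_\tau e_h$.
- At a leaf in state $h$, draw the word from the emission law of $h$, whose mean is $Ce_h$.

We assume throughout that $C\in\mathbb R^{p\times m}$ has rank $m$, and that $m$ and $K$ are known. Given $t$, this is a discrete instance of the linear model of Parikh et al. (2014). With $K=1$ and a uniformly random tree, it is the PCFG-I model of Hsu et al. (2012).

## 3 Spectral Learning Algorithm based on Gap Residuals

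In §3.1–§3.3 the parameters are known. We remove this assumption in §3.4 and state the learning guarantee in §3.5. Longer proofs are in the supplementary material, which follows the references.

### 3.1 Gaps and Shapes

The *gap node* $g_i$ is the lowest common ancestor of $w_i$ and $w_{i+1}$.

**Lemma 1** *Let $1<i<j<\ell$.*

*(a) If $[i,j]$ is not a constituent, then either $w_{i-1},w_i$ both lie outside the subtree of $g_j$, or $w_j,w_{j+1}$ both lie outside the subtree of $g_{i-1}$.*

*(b) If $[i,j]$ is a left child, then its parent is $g_j$, which lies on the left spine starting at the right child of $g_{i-1}$. The mirror statement holds for a right child.*

*Proof.* (a) Suppose both alternatives fail. Subtrees cover intervals, so $g_{i-1}$ and $g_j$ both dominate $[i,j]$. They are distinct, so by symmetry we may take $g_j$ to be below $g_{i-1}$. It then lies in the right subtree of $g_{i-1}$, which begins at $i$. Hence the left child of $g_j$ is $[i,j]$, a contradiction.

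(b) The parent separates $j$ from $j+1$, so it is $g_j$. The nodes that begin at $i$ form a left spine, and its highest node is the right child of $g_{i-1}$. ∎

Similarly, a proper span $[1,j]$ is a constituent exactly when $w_1$ lies below $g_j$, and it is then the left child of $g_j$.

Define $B_\tau:V\to V^{\otimes2}$ by $B_\tau e_h=L_\tau e_h\otimes R_\tau e_h$. For a string of types $a=\tau_1\cdots\tau_k$, put $L_a=L_{\tau_k}\cdots L_{\tau_1}$, and define $R_a$ likewise. For types $\tau_1,\tau_2,\tau_3$ and strings $a_1,\dots,a_5$ with lengths in $\{0,\dots,D\}$, define

$$
\begin{aligned}
P&=(R_{a_1}\otimes L_{a_2})B_{\tau_1}, & E&=(L_{a_3}\otimes R_{a_4})B_{\tau_3},\\
T^{\rm left}&=(E\otimes L_{a_5})B_{\tau_2}, & T^{\rm right}&=(R_{a_5}\otimes E)B_{\tau_2},\\
Q^{\rm left}&=(R_{a_1}\otimes T^{\rm left}L_{a_2})B_{\tau_1}, & Q^{\rm right}&=(T^{\rm right}R_{a_2}\otimes L_{a_1})B_{\tau_1}.
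\end{aligned}\tag{2}
$$

Each choice of indices describes a small tree, which we call a *shape*. Its operator sends $e_h$ to the joint law of the leaf states, given state $h$ at the top.

The operator $P$ describes two adjacent words, and $E$ describes the first and last words of a constituent. By Lemma 1(b), the four boundary words of an interior constituent form one of the $Q$ shapes. The three boundary words of a sentence-initial or sentence-final constituent form a $T^{\rm left}$ or $T^{\rm right}$ shape, respectively.

### 3.2 Constructing the Residuals

Let $\mathbf P$, $\mathbf T^{\rm left}$, $\mathbf T^{\rm right}$ and $\mathbf Q$ be the matrices obtained by placing the operators of all the corresponding shapes side by side. The matrix $\mathbf Q$ includes both left and right shapes. Let $U=\operatorname{range}\mathbf P\subseteq V^{\otimes2}$, and let $\Pi$ be the orthogonal projection onto $U^\perp$.

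**Assumption 2 (Rank)** *The matrices $\mathbf P$, $(I\otimes\Pi)\mathbf T^{\rm left}$, $(\Pi\otimes I)\mathbf T^{\rm right}$ and $(\Pi\otimes\Pi)\mathbf Q$ have full column rank.*

This condition does not involve the source. Our main technical result is that it holds generically once there are enough states.

**Lemma 2** *There is an absolute constant $c_0$ with the following property. If $K=1$ and $m\ge c_0D^2$, or if $K\ge1$ and $m\ge(8K)^{c_0D}$, then Assumption 2 holds for all $(L_\tau,R_\tau)_{\tau\in[K]}$ outside a set of Lebesgue measure zero.*

For $K=1$ the order $D^2$ is optimal for this assumption, since $\mathbf P$ has $m^2$ rows and $m(D+1)^2$ columns. The lemma covers parameters arbitrarily close to those that make all the words independent. It therefore does not rely on a single sentence revealing its tree.

Put $y_i=C^+w_i$, and define the *gap residual*

$$r_i=\Pi(y_i\otimes y_{i+1}).$$

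### 3.3 Recovering Bracket Labels

Under Assumption 2, the linear systems

$$M^\top(\Pi\otimes\Pi)\mathbf Q=\mathbf 1^\top,\qquad M_{\rm left}^\top(I\otimes\Pi)\mathbf T^{\rm left}=\mathbf 1^\top,\qquad M_{\rm right}^\top(\Pi\otimes I)\mathbf T^{\rm right}=\mathbf 1^\top\tag{3}$$

are solvable. Take the solutions of least norm. For each proper span, set

$$
Y_{[i,j]}=\begin{cases}
\langle M,\ r_{i-1}\otimes r_j\rangle & 1<i<j<\ell,\\
\langle M_{\rm left},\ y_1\otimes r_j\rangle & i=1,\\
\langle M_{\rm right},\ r_{i-1}\otimes y_\ell\rangle & j=\ell.
\end{cases}\tag{4}
$$

Let $\sigma\in(0,1]$ be a lower bound on the least singular values of $C$ and of the four matrices in Assumption 2.

**Theorem 1** *Under Assumptions 1 and 2, for every source, every sentence length and every proper span $S$,*

$$\mathbb E[Y_S\mid\boldsymbol x,t]=\mathbb 1[S\in t]\qquad\text{and}\qquad|Y_S|\le m^2/\sigma^5 .$$

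*Proof.* Condition on $(\boldsymbol x,t)$. Given all the states, the $y_i$ are independent, and the mean of $y_i$ is the basis vector of its leaf state. By Assumption 1, every pair of adjacent words forms a $P$ shape. The Markov property gives

$$\mathbb E[\,r_j\mid g_j\text{ has state }h,\ \text{all words outside the subtree of }g_j\,]=\Pi Pe_h=0.\tag{5}$$

Let $S=[i,j]$ be interior. If $S\notin t$, then Lemma 1(a) and Eq. 5, applied at one of the two gaps, give $\mathbb E[r_{i-1}\otimes r_j]=0$.

If $S\in t$, its boundary words form a $Q$ shape. Given state $h$ at the top of this shape, the mean of $Y_S$ is $M^\top(\Pi\otimes\Pi)Qe_h$, which equals 1 by Eq. 3.

If $[1,j]\notin t$, then $w_1$ is outside the subtree of $g_j$, and Eq. 5 gives mean 0. If $[1,j]\in t$, the second system in Eq. 3 gives mean 1. Spans $[i,\ell]$ are symmetric.

Finally, $\|y_i\|\le1/\sigma$. Each system in Eq. 3 has at most $m^4$ equations, so its least-norm solution has norm at most $m^2/\sigma$. ∎

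**Other labels.** The systems in Eq. 3 are solvable for any right-hand side. Using the indicator of $\tau_3=\tau$ gives an unbiased label for "$S$ is a constituent of type $\tau$". For a multilinear feature $f$ of the boundary words, using the mean of $f$ under each column gives an unbiased estimate of $\mathbb E\big[f\cdot\mathbb 1[S\in t]\big]$.

### 3.4 Estimation from Short Sentences

We learn the operators in an observable basis, in the manner of Hsu et al. (2009). This needs repeated examples of a few short tag sequences, which we call *seeds*.

**Assumption 3 (Seeds)** *The learner knows a tag sequence $\boldsymbol x^0$ of length two and tag sequences $\boldsymbol x^1,\dots,\boldsymbol x^K$ of length three. Each has probability at least $\nu$ and only one possible typed tree. Their roots have type 1, and the other internal node of $\boldsymbol x^\tau$ has type $\tau$. Moreover, $\Sigma=\mathbb E[w_1w_2^\top\mid\boldsymbol x^0]$ has rank $m$, and the vectors $C(L_\tau-I)L_1\pi$ and $C(R_\tau-I)R_1\pi$ are nonzero.*

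The last sentence holds for almost all $(\pi,L_\tau,R_\tau)$, since $\Sigma=CL_1\operatorname{diag}(\pi)R_1^\top C^\top$. The learner is not told the bracketings of the seeds. For $K=1$, the seeds are any two-word sequence and one unambiguous three-word sequence, such as (VBD, DT, NN). From now on, $\sigma$ also bounds from below the $m$-th singular value of $\Sigma$ and the norms of these vectors.

---

**Algorithm 1** Learning the bracket labels. Here $\widehat{\mathbb E}_\tau$ is the empirical mean over sentences with tags $\boldsymbol x^\tau$.

1. Let $\Gamma$ hold the top $m$ left singular vectors of $\widehat{\mathbb E}_0[w_1w_2^\top]$, and redefine $y_i=\Gamma^\top w_i$. Put $\hat\Omega=\widehat{\mathbb E}_0[y_1y_2^\top]$ and $\hat o=\hat\Omega^{-1}\widehat{\mathbb E}_0[y_1]$.

2. Declare $\boldsymbol x^\tau$ right-branching if $\|\widehat{\mathbb E}_\tau w_1-\widehat{\mathbb E}_0w_1\|<\|\widehat{\mathbb E}_\tau w_3-\widehat{\mathbb E}_0w_2\|$. In that case, view $\hat\Omega$ as an element of $V^{\otimes2}$ and solve
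$$(I\otimes\hat B_\tau)\hat\Omega=\widehat{\mathbb E}_\tau[y_1\otimes y_2\otimes y_3],$$
$$(I\otimes\hat L_\tau)\hat\Omega=\widehat{\mathbb E}_\tau[y_1\otimes y_2],\qquad(I\otimes\hat R_\tau)\hat\Omega=\widehat{\mathbb E}_\tau[y_1\otimes y_3].$$
Otherwise solve the mirror equations.

3. Build the operators of Eq. 2 and the projection $\hat\Pi$ from these estimates. Find the least-norm solutions of Eq. 3, with $\hat o^\top$ in place of $\mathbf 1^\top$ in the block of each shape.

4. Return the functions $\hat Y_S$ given by Eq. 4.

---

Every matrix in step 3 has at most $m^4$ rows and columns. The algorithm therefore takes time polynomial in $m$, $p$ and the size of the sample.

**Lemma 3** *Under Assumptions 1–3 there is $A_0=(m/\sigma)^{O(1)}$ with the following property. Suppose all empirical moments of distinct words of the seeds are within $\xi\le1/A_0$ of their means, in Euclidean norm. Then on a fresh sentence, every proper span satisfies*

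$$|\hat Y_S|\le A_0\qquad\text{and}\qquad\big|\mathbb E[\hat Y_S\mid\boldsymbol x,t]-\mathbb 1[S\in t]\big|\le A_0\xi .$$

### 3.5 Theoretical Guarantees

Given $2N$ sentences, we run Algorithm 1 on the first $N$. We then run a supervised learner on the other $N$, with $\hat Y_S$ in place of the gold labels.

A *parser* $f$ maps tag sequences to binary bracketings. Let $F_1(f)$ be the expected fraction of its proper brackets that are correct, with sentences of length at most two scoring 1. A *span-factored conditional random field* is a model over bracketings of the form

$$p_\theta(t\mid\boldsymbol x)\propto\exp\sum_{\text{proper }S\in t}\langle\theta,\phi(\boldsymbol x,S)\rangle .$$

Its supervised loss is $J(\theta)=-\mathbb E\log p_\theta(t\mid\boldsymbol x)$, where types are ignored.

**Theorem 2** *Suppose Assumptions 1–3 hold. Let $A=(m/\sigma)^{c_1}$ for a suitable absolute constant $c_1$, let $\delta\in(0,1)$, and assume that*

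$$\varepsilon:=A\sqrt{\frac{\log(2/\delta)}{\nu N}}\le1 .$$

*(a) Let $\mathcal F$ be any finite class of parsers, and let $\hat f\in\mathcal F$ maximize the empirical mean of $\frac1{\ell-2}\sum_{\text{proper }S\in f(\boldsymbol x)}\hat Y_S$. With probability at least $1-2\delta$,*

$$F_1(\hat f)\ \ge\ \max_{f\in\mathcal F}F_1(f)-2\varepsilon-3A\sqrt{\frac{\log(2|\mathcal F|/\delta)}{N}} .$$

*(b) Suppose sentences have length at most $\ell$ and $\|\phi\|\le1$, and let $\beta>0$. Projected stochastic gradient descent, run in polynomial time, returns a parameter $\bar\theta$ with the following property. With probability at least $1-\delta$ over the first half of the sample, and in expectation over the second,*

$$\mathbb E\,J(\bar\theta)\ \le\ \min_{\|\theta\|\le\beta}J(\theta)+\beta\ell^2\Big(\frac A{\sqrt N}+\varepsilon\Big).$$

Neither part assumes that the class contains a correct parser. The source enters the bound in (a) only through $D$ and $\nu$. Both parts measure accuracy on new sentences, including tag sequences that never occurred in training.

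## 4 Unbounded Spines

We now drop Assumption 1 and take $K=1$, writing $L,R$ for the two transition matrices. Identifiability survives, with a sharp threshold.

**Theorem 3** *(a) If $m\ge4$, then for almost all $(\pi,L,R)$ and every $\ell$, the tensors $\mathbb E[w_1\otimes\dots\otimes w_\ell\mid t]$ of all binary bracketings $t$ are linearly independent. Hence the law of the tagged sentences determines the source, provided that the parameters are known or Assumption 3 holds.*

*(b) If $m\le3$, then for all parameters and all large $\ell$, there are two distributions on trees with disjoint supports that give the same law of the words.*

*Proof.* (a) For each $\ell$, independence of the laws of the leaf states is a Zariski-open condition, so one example suffices. Ours realizes the tetra-tagging code of Kitaev and Klein (2020) as a top-down process.

Use four states $(s,s')\in\{0,1\}^2$, and fix the root state among them. Let $(s,s')$ deterministically produce the children $(0,s)$ and $(1,s')$. The first coordinate of a leaf then says whether it is a left or a right child. Some left leaf is immediately followed by a right leaf. Any such pair are siblings, and their states determine the state of their parent. Contracting the pair and repeating recovers the tree.

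The laws of the leaf states are thus distinct point masses, and so are independent. Applying the injective map $C^{\otimes\ell}$ preserves independence. The mixture weights $\Pr(t\mid\boldsymbol x)$ are therefore determined. Under Assumption 3, steps 1–2 of Algorithm 1 with exact moments supply the required tensors in the observable basis.

(b) The number of trees is a Catalan number, which exceeds $3^\ell$ for large $\ell$. The laws of the leaf states then satisfy a nontrivial linear relation, whose coefficients sum to zero. Normalize its positive and negative parts. ∎

Efficient estimation does not survive.

**Theorem 4** *Let $m$ be arbitrary, and let all entries of $L$ and $R$ be at least $3/(4m)$. For every large $D$ there are two sources, on a common tag sequence of length $O(D^2)$ and with spines at most $D$, such that:*

- *the probabilities that a certain span is a constituent differ by at least $2/3$;*
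- *the laws of the words are within $e^{-\Omega(\sqrt D)}$ in total variation.*

Thus $e^{\Omega(\sqrt D)}$ sentences are needed to estimate this probability to within $1/4$, even with known parameters. Likewise, any exactly unbiased label must take values of size $e^{\Omega(\sqrt D)}$, however many words it reads. The constants in Theorem 1 must therefore depend on $D$.

## 5 Conclusion

In a generic latent tree model with shared parameters, bounded spines and enough states, four words give an unbiased label for a bracket. Together with a few short seeds, this reduces unsupervised parsing to supervised parsing with no model of the distribution of trees.

We report no experiments. The number of states we require is large, and we prove only that $\sigma$ is generically positive. Quantitative bounds on $\sigma$, and an extension to continuous latent states, remain open.

## Supplementary Material

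### A Proof of Lemma 2

Let $W=U\otimes V^{\otimes2}+V^{\otimes2}\otimes U$, which is the kernel of $\Pi\otimes\Pi$. Assumption 2 says that $\mathbf P$ has full column rank, and that the columns of $\mathbf Q$, $\mathbf T^{\rm left}$ and $\mathbf T^{\rm right}$ are independent modulo $W$, $V\otimes U$ and $U\otimes V$ respectively. This formulation makes sense over $\mathbb C$.

Where $\mathbf P$ has full column rank, these three subspaces have constant dimension. The assumption thus says that $\mathbf P$, $[\mathbf P\otimes I,\ I\otimes\mathbf P,\ \mathbf Q]$ and two analogous matrices attain their largest possible ranks. Their entries are polynomials in the parameters, so the condition is Zariski open.

Stochastic matrices have nonempty interior among real matrices with unit column sums. It therefore suffices to give one example with unit column sums, and its entries may be complex.

#### A.1 An example for any $K$

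Erdős and Sachs (1963) proved that for $d\ge3$ there is a $d$-regular graph of girth at least $\gamma$ on any even number of vertices that is at least $4d^\gamma$. Take $d=8K$ and $\gamma=8D+13$. To get an odd order, delete $4K$ edges at mutual distance more than $\gamma$ and join their endpoints to a new vertex. This gives such a graph on $[m]$ for every $m\ge(8K)^{c_0D}$.

By Petersen's theorem, the graph splits into $4K$ two-factors. Orienting their cycles gives $4K$ permutations of $[m]$, which we label by the triples (side, type, bit). Let $L_\tau$ toss a fair bit $b$ and apply the permutation $(\text{left},\tau,b)$. Define $R_\tau$ likewise.

Every downward path in a shape has at most $2D+3$ edges. Suppose two leaves branch at a node $v$. Going up from one leaf to $v$ and down to the other traces a non-backtracking walk of length at most $4D+6$ in the graph. By the girth condition, this walk is determined by its endpoints. Hence:

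> (∗) The states of two leaves determine the state of their branching node, and the side, type and bit of every edge between them.

By (∗), the columns of $\mathbf P$ have disjoint supports, so they are independent.

Fix a column of $\mathbf Q$, that is, a shape and a top state. Call the edge entering the top of its $E$ part the *shared edge*. Let $(h_1,h_2,h_3,h_4)$ be the leaf states when all bits are 0. Let $(h_1,h_2',h_3',h_4)$ be the leaf states when only the bit on the shared edge is 1. Put

$$F=e_{h_1}\otimes(e_{h_2}-e_{h_2'})\otimes(e_{h_3}-e_{h_3'})\otimes e_{h_4}.$$

The walks from $h_1$ to $h_2$ and to $h_2'$ have the same branching state, and their labels differ only in one bit. By (∗), every column of $\mathbf P$ gives these two pairs equal probability. So $e_{h_1}\otimes(e_{h_2}-e_{h_2'})$ is orthogonal to $U$. The same holds for the last two factors, and therefore $F\perp W$.

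Suppose a column of $\mathbf Q$ gives positive mass to one of the four points in the support of $F$. Applying (∗) to the leaf pairs $(1,4)$, $(1,2)$ and $(3,4)$ shows that it is the column we fixed. That column gives no mass to $(h_1,h_2,h_3',h_4)$ or $(h_1,h_2',h_3,h_4)$, because these points assign two values to the bit on the shared edge.

Thus $F$ is positive on the fixed column, and vanishes on $W$ and on all other columns. This proves independence modulo $W$.

For $\mathbf T^{\rm left}$, omit the factor $e_{h_1}$ and identify the column from the leaf pairs $(2,4)$ and $(3,4)$. The case of $\mathbf T^{\rm right}$ is symmetric.

#### A.2 An example for $K=1$ and $m\ge c_0D^2$

Put $n=(D+1)^2$. The strings $a_1,\dots,a_5$ are now exponents in $\{0,\dots,D\}$. Identify the states with $\mathbb Z_m$, and let $\chi_k$ be its characters. For complex numbers $\lambda_k,\mu_k$ with $\lambda_0=\mu_0=1$, define

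$$L^\top\chi_k=\lambda_k\chi_k,\qquad R^\top\chi_k=\mu_k\chi_k .$$

These matrices have unit column sums.

Write $v[k_1,\dots,k_r]$ for the pairing of a tensor $v$ with $\chi_{k_1}\otimes\dots\otimes\chi_{k_r}$. Then $(Bv)[k_1,k_2]=\lambda_{k_1}\mu_{k_2}v[k_1+k_2]$, so all shape operators preserve total frequency. Let $v_k\in V$ satisfy $v_k[k']=\mathbb 1[k'=k]$. At frequencies that sum to $k$,

$$(Pv_k)[k_1,k_2]=\lambda_{k_1}\mu_{k_2}\cdot\mu_{k_1}^{a_1}\lambda_{k_2}^{a_2},\tag{6}$$

$$(Q^{\rm left}v_k)[k_1,\dots,k_4]=\lambda_{k_2+k_3}\cdot\lambda_{k_1}\mu_{k-k_1}\lambda_{k_2}\mu_{k_3}\mu_{k_4}\cdot\mu_{k_1}^{a_1}\lambda_{k-k_1}^{a_2}\lambda_{k_2}^{a_3}\mu_{k_3}^{a_4}\lambda_{k_4}^{a_5}.\tag{7}$$

The mirror formula for $Q^{\rm right}$ has leading factor $\mu_{k_2+k_3}$.

The spaces $U$ and $W$ are graded by total frequency. Assumption 2 therefore splits into finitely many Zariski-open conditions on $(\lambda,\mu)$. For each $k$, one condition is that $\mathbf P$ has full column rank and the vectors $Qv_k$ are independent modulo $W$. There are two analogous conditions for the $T$ shapes. Nonempty Zariski-open subsets of an affine space intersect, so we may satisfy each condition separately. Fix $k$.

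Call $n$ points of $\mathbb C^2$ *unisolvent* if no nonzero polynomial of degree at most $D$ in each variable vanishes on all of them. Points whose $2n$ coordinates are algebraically independent over $\mathbb Q$ are unisolvent, since the relevant determinant is an integer polynomial that is nonzero on a square grid.

**Placing the frequencies.** Choose independent uniform offsets $o_0,\dots,o_3\in\mathbb Z_m$, and let $I_s=o_s+\{0,\dots,n-1\}$. The *left grid* consists of the tuples with $k_s\in I_s$ for $s=1,2,3$ and $k_4=k-k_1-k_2-k_3$. As the tuple ranges over the grid and $u,u'$ range over $I_0$, call the following frequencies:

- *free*: $k_1,\ k_2,\ k_3,\ k_4,\ k-k_1,\ u,\ k_1+k_2-u,\ k_3+k_4-u$;
- *left middle*: $k_2+k_3$;
- *dead*: $k_2+u,\ k_3+u,\ u+u'$.

Build a mirror-image *right grid* from independent offsets. It contributes further free and dead frequencies, and a class of *right middle* frequencies.

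Each listed frequency lies within $3n$ of one of a constant number of affine forms in the offsets. Forms from different classes have different nonzero linear parts, with coefficients of size at most 2. A union bound shows that, with probability $1-O(n/m)$, the four classes are disjoint and avoid 0. For large $c_0$ we may fix such offsets.

Set $\lambda=\mu=0$ on dead frequencies, $\mu=0$ on left middle frequencies, and $\lambda=0$ on right middle frequencies. Take all remaining values at nonzero frequencies to be algebraically independent.

**The rank of $\mathbf P$.** Only $O(n)$ frequencies are constrained. For every total frequency there are therefore $n$ pairs $(k_1,k_2)$ with that sum and with both entries unconstrained. The points $(\mu_{k_1},\lambda_{k_2})$ are unisolvent, so Eq. 6 shows that $\mathbf P$ has full column rank.

**Independence modulo $W$.** Suppose that a linear combination $z$ of the vectors $Qv_k$ lies in $W$. Fix a point of the left grid. The points $(\mu_{k_1+k_2-u},\lambda_u)$ for $u\in I_0$ are unisolvent, and their prefactors in Eq. 6 are nonzero. Hence there are coefficients $\alpha_u$ such that

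$$\varphi(v)=v[k_1,k_2]-\sum_{u\in I_0}\alpha_u\,v[k_1+k_2-u,\,u]$$

vanishes on $U$. In the same way, some functional

$$\varphi'(v)=v[k_3,k_4]-\sum_{u\in I_0}\alpha'_u\,v[u,\,k_3+k_4-u]$$

vanishes on $U$. Therefore $(\varphi\otimes\varphi')(z)=0$.

Expand this equation. In every term other than $z[k_1,k_2,k_3,k_4]$, the second and third frequencies sum to a dead frequency. Those terms vanish by Eq. 7 and its mirror. So $z$ vanishes on the left grid.

The right shapes also vanish on this grid, because $\mu_{k_2+k_3}=0$. Regard the coefficients of the left shapes in $z$ as those of a polynomial in five variables, of degree at most $D$ in each. By Eq. 7, this polynomial vanishes at

$$(\mu_{k_1},\ \lambda_{k-k_1},\ \lambda_{k_2},\ \mu_{k_3},\ \lambda_{k_4})$$

for every point of the grid.

Fix $k_1,k_2$ and vary $k_3$. The last two coordinates run over a unisolvent set, so every coefficient in those two variables vanishes at $(\mu_{k_1},\lambda_{k-k_1},\lambda_{k_2})$. Varying $k_2$ gives more than $D$ values of the third coordinate, which eliminates that variable. Varying $k_1$ then gives a unisolvent set for the first two. So the polynomial is zero. The right grid disposes of the right shapes in the same way.

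For $T^{\rm left}$, the analogue of Eq. 7 is

$$(T^{\rm left}v_k)[k_2,k_3,k_4]=\lambda_{k_2+k_3}\cdot\lambda_{k_2}\mu_{k_3}\mu_{k_4}\cdot\lambda_{k_2}^{a_3}\mu_{k_3}^{a_4}\lambda_{k_4}^{a_5}.$$

Repeat the construction with $k_4=k-k_2-k_3$, omitting $k_1$, $k-k_1$ and $k_1+k_2-u$ from the free list. Use evaluation at $k_2$ in place of $\varphi$. The same argument gives independence modulo $V\otimes U$. The case of $T^{\rm right}$ is symmetric. ∎

### B Proof of Lemma 3

Write "poly" for a quantity bounded by $(m/\sigma)^{O(1)}$. Counting the columns of $\mathbf P$ shows that $K,D\le m$.

**Change of basis.** We have $\|(I-\Gamma\Gamma^\top)\Sigma\|\le2\xi$, and $\Sigma$ has the same range as $C$. Every unit vector in that range is therefore within $2\xi/\sigma$ of the range of $\Gamma$. It follows that $G=\Gamma^\top C$ has singular values in $[\sigma/2,\sqrt m]$.

Let a tilde denote the change of basis by $G$. Thus $\tilde L_\tau=GL_\tau G^{-1}$, $\tilde B_\tau=G^{\otimes2}B_\tau G^{-1}$, $\tilde Q=G^{\otimes4}QG^{-1}$, and so on. Put $\tilde o=G^{-\top}\mathbf 1$.

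**Steps 1 and 2.** The matrix $\Omega=\mathbb E[y_1y_2^\top\mid\boldsymbol x^0]$ equals $GL_1\operatorname{diag}(\pi)R_1^\top G^\top$. It satisfies $\|\Omega^{-1}\|\le\text{poly}$ and $\Omega\tilde o=\mathbb E[y_1\mid\boldsymbol x^0]$.

For a right-branching seed, the two distances in step 2 have population values $0$ and $\|C(R_\tau-I)R_1\pi\|\ge\sigma$. The left-branching case is symmetric, so every orientation is found correctly.

With exact moments, the equations in step 2 are solved by $\tilde B_\tau,\tilde L_\tau,\tilde R_\tau$. Hence these operators and $\tilde o$ are estimated to within $\text{poly}\cdot\xi$.

**Step 3.** A shape operator is a composition of at most $5D+3$ factors, each tensored with identities. After we undo the change of basis, every true factor has $\ell_1$ operator norm 1, and its estimate has error $\xi'\le\text{poly}\cdot\xi$ in that norm. The composition has error at most $(1+\xi')^{5D+3}-1\le\text{poly}\cdot\xi$. There are at most $m^4$ columns, so the stacked matrices also have error $\text{poly}\cdot\xi$.

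The matrix $\tilde{\mathbf P}$ has least singular value at least $1/\text{poly}$. Let $\tilde\Pi=I-\tilde{\mathbf P}(\tilde{\mathbf P}^\top\tilde{\mathbf P})^{-1}\tilde{\mathbf P}^\top$. This formula shows that $\|\hat\Pi-\tilde\Pi\|\le\text{poly}\cdot\xi$. For every vector $v$,

$$\|(\tilde\Pi\otimes\tilde\Pi)\tilde{\mathbf Q}v\|=\operatorname{dist}(\tilde{\mathbf Q}v,\ G^{\otimes4}W)\ge(\sigma/2)^4\,\sigma\,\|v\|/\sqrt m .$$

So $(\hat\Pi\otimes\hat\Pi)\hat{\mathbf Q}$ has least singular value at least $1/\text{poly}$. The estimated system is therefore solvable, with $\|\hat M\|\le\text{poly}$. This bounds $|\hat Y_S|$.

**Bias.** For an interior constituent with shape $Q$ and top state $h$, the mean of $\hat Y_S$ is $\hat M^\top(\hat\Pi\otimes\hat\Pi)\tilde QGe_h$. Replacing $\tilde Q$ by $\hat Q$ changes this by at most $\text{poly}\cdot\xi$ and gives $\hat o^\top Ge_h$. That is within $\text{poly}\cdot\xi$ of $\tilde o^\top Ge_h=1$.

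For a non-constituent, the conditional mean in Eq. 5 becomes

$$\hat\Pi\tilde PGe_h=\hat\Pi(\tilde P-\hat P)Ge_h,$$

whose norm is at most $\text{poly}\cdot\xi$. The other residual has norm at most 1, so the bias is at most $\text{poly}\cdot\xi$.

The same estimates apply to the two three-word systems, with $V\otimes U$ or $U\otimes V$ in place of $W$. ∎

### C Proof of Theorem 2

Since $\varepsilon\le1$, a Chernoff bound shows that every seed occurs at least $\nu N/2$ times, except with probability $\delta/2$.

There are at most $7(K+1)$ moments to estimate, and each is an average of independent vectors of norm at most 1. An average of $N'$ such vectors has expected error at most $1/\sqrt{N'}$. By McDiarmid's inequality, all the errors are

$$\xi=O\Big(\sqrt{\log(2K/\delta)/(\nu N)}\Big),$$

except with probability $\delta/2$. For large enough $c_1$, Lemma 3 now gives $|\hat Y_S|\le A$ and bias at most $\varepsilon$. Condition on this event.

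(a) The score of a parser $f$ on one sentence lies in $[-A,A]$, and its mean is within $\varepsilon$ of $F_1(f)$. By Hoeffding's inequality, with probability $1-\delta$ all empirical scores are within $A\sqrt{2\log(2|\mathcal F|/\delta)/N}$ of their means. Comparing $\hat f$ with the best parser gives the claim.

(b) Use the gradient estimate

$$\hat g=\sum_{\text{proper }S}\big(p_\theta(S\in t\mid\boldsymbol x)-\hat Y_S\big)\,\phi(\boldsymbol x,S),$$

where the marginals are computed by the inside-outside algorithm. There are at most $\ell^2/2$ proper spans. Hence $\|\hat g\|\le A\ell^2$ and $\|\mathbb E\hat g-\nabla J(\theta)\|\le\varepsilon\ell^2/2$.

Start at 0, take steps of size $\beta/(A\ell^2\sqrt N)$, and project onto the ball of radius $\beta$. The regret bound for projected gradient descent (Zinkevich, 2003) gives

$$\frac1N\sum_{s=1}^N\langle\hat g_s,\theta_s-\theta^*\rangle\le\frac{\beta A\ell^2}{\sqrt N}$$

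for every $\theta^*$ in the ball. In expectation, replacing $\hat g_s$ by $\nabla J(\theta_s)$ costs at most $2\beta\cdot\varepsilon\ell^2/2$. Convexity of $J$ then gives the claim for the average iterate $\bar\theta$. ∎

### D Proof of Theorem 4

**The trees.** Let $k=\lfloor D/2\rfloor$, and choose $b$ with $2k+2\le2^b<4k+4$. The sentence consists of blocks

$$Z_k\cdots Z_1\,Z_0\,X_0\,X_1\cdots X_k,$$

each a complete binary tree of height $b$. Its length is $O(D^2)$.

For $s\in\{0,1\}^k$, start from the pair of trees $(\mathsf A,\mathsf B)=(Z_0,X_0)$. At levels $i=1,\dots,k$, replace the pair by

$$\big([Z_i\ \mathsf A],\ [\mathsf B\ X_i]\big)\ \text{ if }s_i=0,\qquad\big([Z_i\ [\mathsf A\ \mathsf B]],\ X_i\big)\ \text{ if }s_i=1 .$$

Finally let $t_s=[\mathsf A\ \mathsf B]$. Its spines have at most $k+b+2\le D$ edges for large $D$.

The span $X_0\cdots X_k$ is a constituent when $s=0$. Otherwise it is crossed by a constituent that contains $Z_0X_0$ but not $X_k$.

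**The sources.** Nisan and Szegedy (1994) proved that a real polynomial within $1/3$ of the OR function on $\{0,1\}^k$ has degree $\Omega(\sqrt k)$. By linear programming duality (see Bogdanov et al., 2016), there are two distributions of $s$ that agree on every set of $d=\Omega(\sqrt k)$ coordinates, but whose values of $\Pr(s=0)$ differ by at least $2/3$. The two laws of $t_s$ are our sources.

**A coupling.** By the assumption on $L$ and $R$, each transition can be realized by a random map $[m]\to[m]$ which, with probability $3/4$, is a *reset*: a constant map to a uniform state. Independently of $s$, draw:

- the root state;
- a map for each of the two root edges and for each edge inside a block;
- eight maps at each level, four for each value of $s_i$.

Given this randomness, the leaf states are a function of $s$. We show that they usually depend on fewer than $d$ coordinates.

Call a block *transparent* if some path from its root to a leaf contains no reset. The leaf states of any other block do not depend on $s$. Blocks are transparent independently, each with probability at most $2^b4^{-b}\le1/(2k+2)$. Their number $H$ therefore satisfies $\Pr(H\ge j)\le1/j!$.

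Call a level *blocking* if all eight of its maps are resets. This has probability $q=(3/4)^8$. The root states of $Z_j$ and $X_j$ depend only on the $s_i$ from level $j$ up to the first blocking level above $j$, or up to level $k$ if there is none.

Accordingly, call level $i$ *live* if some transparent block has index $j\le i$ and no level strictly between $j$ and $i$ is blocking. The leaf states depend only on the coordinates of $s$ at live levels.

**Counting live levels.** At most $2H$ live levels are blocking, since a transparent block with index $j$ accounts only for level $j$ and the first blocking level above it.

Condition on the maps inside the blocks, and reveal the levels in increasing order. Whether a level is live is known before its maps are revealed. Successive live levels are therefore blocking independently, each with probability $q$.

If there are at least $d$ live levels and $H\le qd/4$, then at most $qd/2$ of the first $d$ are blocking. By a Chernoff bound,

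$$\Pr(\text{at least }d\text{ live levels})\le\frac1{\lceil qd/4\rceil!}+e^{-qd/8}=e^{-\Omega(\sqrt D)} .$$

Outside this event, the leaf states are a function of fewer than $d$ coordinates of $s$. They then have the same conditional law under both sources, and so do the words. This bounds the total variation distance. ∎
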